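# Rank-maximal and generous stable matchings in uniformly random instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study profile-based optimal stable matchings in instances of the Stable Marriage problem with $n$ men and $n$ women whose preference lists are complete, independent and uniformly random. Cooper and Manlove found experimentally that generous stable matchings in such instances are much better balanced than rank-maximal ones. We determine the behaviour of both criteria as $n\to\infty$. With probability tending to $1$, every rank-maximal stable matching is exactly the man-optimal or the woman-optimal stable matching. For generous stable matchings we prove three limit laws. The degree, which equals the minimum regret, is $\sqrt n(\ln n+D_n)$, where $D_n$ converges in distribution to the mean of two independent Gumbel variables. The difference between the men's and the women's total ranks, divided by $2n^{3/2}/\ln n$, converges in distribution to a variable $Z$ whose density we give explicitly. The excess cost over an egalitarian stable matching, divided by $n^{3/2}/\ln^2 n$, converges in distribution to $Z^2$. These laws follow from a description of the worst-off agents, in all nearly balanced stable matchings of small degree at once, by two independent Poisson processes.

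## 1 Introduction

### 1.1 Background

In the Stable Marriage problem, each of $n$ men and $n$ women ranks all members of the opposite sex. A matching is *stable* if no man and woman prefer each other to their partners. The algorithm of Gale and Shapley [4] finds either the *man-optimal* stable matching $M_0$ or the *woman-optimal* stable matching $M_z$. Each is the worst stable matching for the other sex, and several criteria have been proposed for making a fairer choice.

An *egalitarian* stable matching minimises the *cost*, which is the sum of the ranks that agents give their partners [7]. A *minimum regret* stable matching minimises the *degree*, which is the largest such rank [5]. Two finer criteria use the *profile*, which counts the agents at each rank. A *rank-maximal* stable matching has as many first choices as possible, then as many second choices, and so on. A *generous* stable matching works from the other end: it has as few $n$th choices as possible, then as few $(n-1)$th choices, and so on.

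### 1.2 Motivation

Cooper and Manlove [3] gave algorithms for both profile-based criteria and compared them on uniformly random instances. For $n=1000$, the mean cost of a generous stable matching was within $1\%$ of the optimum, while that of a rank-maximal one was about $2.5$ times the optimum. The mean gap between the sexes was about $27$ times larger for rank-maximal than for generous stable matchings.

Someone choosing between these criteria needs to know which matchings they select in a large market. Estimates of average ranks do not settle this, since a lexicographic comparison can be decided by one agent. In the generous case we must follow a bounded number of very unlucky men and women through the lattice of stable matchings.

### 1.3 Contribution

All our results concern complete, independent, uniformly random preference lists, with $n\to\infty$.

We first show that, with probability tending to $1$, every rank-maximal stable matching is $M_0$ or $M_z$ (Theorem 3.4). The criterion therefore selects one of the two matchings that a fairness criterion is meant to avoid.

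Our main result (Theorem 5.2) concerns a generous stable matching. Let $d$ be its degree, let $c_U$ and $c_W$ be the total ranks of the men and of the women, and let $c_{\min}$ be the egalitarian cost. Writing $\Rightarrow$ for convergence in distribution, we prove that
$$\frac d{\sqrt n}-\ln n\Rightarrow\frac{G_1+G_2}2,\qquad \frac{(c_U-c_W)\ln n}{2n^{3/2}}\Rightarrow Z,\qquad \frac{(c_U+c_W-c_{\min})\ln^2n}{n^{3/2}}\Rightarrow Z^2 .$$
Here $G_1$ and $G_2$ are independent standard Gumbel variables, and $Z$ has density
$$g(s)=\frac2\pi\,\cosh(s)\,\cos\!\Big(\frac\pi2\tanh s\Big)\,e^{-s\tanh s},\qquad s\in\mathbb R. \tag{1}$$
The first of these limits is also the limit law of the minimum regret.

### 1.4 Structure of the paper

Section 2 contains definitions and the known results that we use. Section 3 treats rank-maximal stable matchings. Section 4 describes the worst-off agents, and Section 5 derives the limit laws for generous stable matchings. Section 6 compares these laws with the data of [3], and Section 7 gives open questions.

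### 1.5 Related work

The closest earlier work is that of Pittel [14, 15]. He found the leading-order costs of $M_0$ and $M_z$, and proved that $c_Uc_W\sim n^3$ for all stable matchings. He also showed that the egalitarian cost is asymptotic to $2n^{3/2}$, and identified $\sqrt n\ln n$ as the scale of the minimum regret. Ashlagi, Braverman and Zhao [1] described the bulk distribution of ranks in a stable matching. To our knowledge, neither the three limit laws above nor the exact identification of the rank-maximal stable matching was known.

Several of our tools come from earlier work. Lemma 4.1 uses Knuth's integral method [9], which Lennon and Pittel [12] applied to pairs of matchings. Section 4.3 runs Gusfield's rotation-finding algorithm [5] with deferred decisions, in the manner of [2, 10, 15]. The process in Section 5.1 is Kerov's interval shrinkage process [8], for which Romik [16] gave density formulae. We include a short proof for the case that we need.

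## 2 Preliminary definitions and results

### 2.1 The random instance

Let $U$ and $W$ be the sets of men and women. Each pair $(m,w)$ receives an independent uniform point $(x_{mw},y_{mw})\in[0,\sqrt n]^2$. Man $m$ ranks the women in increasing order of $x_{mw}$, and woman $w$ ranks the men in increasing order of $y_{mw}$. We call these numbers *scores*. An agent's score or rank in a matching is the one that the agent gives to his or her partner.

We write *a.a.s.* for "with probability tending to $1$", and we put
$$\ell=\ln n,\qquad \theta=1.1\,\ell .$$
Let $\mathcal L$ be the set of stable matchings in which every score is at most $\theta$.

By Chernoff's bound, a.a.s., for every agent and every $z\le\theta$, the number of people given a score of at most $z$ is $z\sqrt n+O(n^{3/10})$. Hence
$$\text{rank}=\sqrt n\,\big(\text{score}+O(n^{-1/5})\big) \tag{2}$$
for scores up to $\theta$, and larger scores give ranks of at least $\sqrt n(\theta-o(1))$.

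### 2.2 Optimality

For a stable matching $M$, let $d(M)$ be its degree, and let $c_U(M)$ and $c_W(M)$ be the total ranks of the two sexes. Its cost is $c(M)=c_U(M)+c_W(M)$, and its *sex-equal score* is $|c_U(M)-c_W(M)|$. We define its *imbalance* to be
$$\tau(M)=\frac{\ell\,\big(c_U(M)-c_W(M)\big)}{2n^{3/2}} .$$
Let $p_i(M)$ be the number of agents of rank $i$. Then $M$ is rank-maximal if $p(M)=\langle p_1,\dots,p_n\rangle$ is lexicographically maximum among stable matchings. It is generous if $\langle p_n,\dots,p_1\rangle$ is lexicographically minimum.

### 2.3 Rotations

The following facts can be found in [6, Chapters 1 and 2]. The man-optimal stable matching is the best stable matching for every man and the worst for every woman, and this remains true for incomplete lists. If $M$ and $M'$ are stable, then on each cycle of $M\triangle M'$ all the men prefer one of the two matchings and all the women prefer the other.

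In a stable matching, the *next woman* of a man is the first woman after his partner on his list who prefers him to her own partner. An *exposed rotation* is a cyclic sequence of matched pairs in which each man's next woman belongs to the following pair. *Eliminating* it moves each of its men to his next woman and gives another stable matching.

Stable matchings correspond to closed subsets of the rotation poset, and the rotations involving any one agent form a chain. Consequently, if eliminating $\rho$ takes $M_1$ to $M_2$, then every stable matching $M$ satisfies one of the following.

- $M$ *includes* $\rho$: the men of $\rho$ are no better off, and its women are no worse off, in $M$ than in $M_2$.
- $M$ *excludes* $\rho$: the men of $\rho$ are no worse off, and its women are no better off, in $M$ than in $M_1$.

### 2.4 Probabilistic results

**Theorem 2.1** (Pittel [14, 15]; part (iii) is restated in this form in [11]). *A.a.s. the following hold.*

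*(i) $c_U(M_0)=(1+o(1))\,n\ell$ and $c_W(M_0)=(1+o(1))\,n^2/\ell$.*

*(ii) Every man has rank $O(\ell^2)$ in $M_0$.*

*(iii) Every stable matching satisfies $|c_Uc_W/n^3-1|\le n^{-1/8}$.*

The *compensator* of a counting process is the integral of its rate over time. We use the next theorem to turn bounds on compensators into Poisson tail bounds.

**Theorem 2.2** (Meyer [13]). *Suppose that finitely many counting processes have unit jumps, no common jumps and continuous compensators. Then, possibly on a larger probability space, they are independent unit-rate Poisson processes evaluated at these compensators.*

## 3 Rank-maximal stable matchings

In this section we use the scores $X=x/\sqrt n$ and $Y=y/\sqrt n$, which are uniform on $[0,1]$. By Chernoff's bound, a.a.s. every rank of at most $\ell^3$ comes from such a score of at most $\ell^4/n$.

### 3.1 First choices in the man-optimal stable matching

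Let $F$ be the set of women $w$ who are the first choice of $m=M_0(w)$ and have $Y_{mw}\ge\ell^{-5}$. Lemma 3.1 shows that this set is large.

**Lemma 3.1.** *A.a.s. $|F|\ge n\ell^{-5}/2$.*

*Proof.* Consider the men $m$ whose first choice $w$ has $Y_{mw}\in[\ell^{-5},2\ell^{-5}]$. Their number is binomial with mean $n\ell^{-5}$. Discard $m$ if some other man $m'$ has $X_{m'w}\le\ell^4/n$ and $Y_{m'w}\le2\ell^{-5}$. The expected number discarded is at most $2n\ell^{-6}$, so a.a.s. at least $n\ell^{-5}/2$ men remain.

By Theorem 2.1(ii), every man has $X$-score at most $\ell^4/n$ in $M_0$. A remaining pair $(m,w)$ would therefore block $M_0$ unless it belongs to $M_0$. $\square$

We now condition on the proposals of the man-proposing Gale–Shapley algorithm, together with both scores of each proposal. We assume that the bound of Lemma 3.1 holds, and that each man made at most $\ell^3$ proposals, all with $X\le\ell^4/n$.

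Call the pairs without a proposal *fresh*. Their scores are independent, with $Y_{mw}$ uniform on $[0,1]$ and $X_{mw}$ uniform on $[X_{m,M_0(m)},1]$. Say that $w$ is *interested* in $m$ if she prefers him to $M_0(w)$. Such a pair is always fresh.

### 3.2 Moving away from the man-optimal stable matching

An agent *moves* in a stable matching $M$ if his or her partners in $M$ and $M_0$ differ. Let $F(M)$ be the set of women of $F$ who move. At least $|F(M)|$ men lose their first choice in passing from $M_0$ to $M$. The next two lemmas give lower bounds on this loss.

Call a man *far* in $M$ if his $X$-score in $M$ exceeds $\ell^{12}/n$.

**Lemma 3.2.** *A.a.s., every stable matching $M$ with $k\ge1$ far men has $|F(M)|>\min\{2k,|F|/2\}$.*

*Proof.* Suppose not. By stability, there are $k$ men and a set $F'\subseteq F$ of size at most $\min\{2k,|F|/2\}$ such that no fresh pair between these men and $F\setminus F'$ has $X\le\ell^{12}/n$ and $Y<\ell^{-5}$.

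For a fixed choice of the men and of $F'$, there are at least $kn\ell^{-5}/5$ such fresh pairs. Each satisfies both inequalities with probability at least $\ell^7/(2n)$. A union bound gives a total probability of at most
$$\sum_{k\ge1}(n+1)^{3k}e^{-k\ell^2/10}=o(1).\qquad\square$$

Call a man *special* if he has a fresh pair with $X\le\ell^{12}/n$ and $Y\le\ell^4/n$.

**Lemma 3.3.** *A.a.s. there are at most $\ell^{17}$ special men, and $|F(M)|\ge n^{1/4}$ for every stable matching $M$ in which a special man moves.*

*Proof.* Each man is special with probability at most $\ell^{16}/n$, which gives the first claim.

Let $\nu(m)$ be the next woman of $m$ in $M_0$. If $m$ moves in $M$, then $M(m)$ is interested in him, so $\nu(m)$ exists. She also moves, since otherwise she and $m$ would block $M$. Thus every man in the orbit of $m$ under $m\mapsto M_0(\nu(m))$ moves.

The variables $\nu(m)$ are independent. Except with probability $O(e^{-\sqrt n})$, at least $n\ell^{-10}/4$ women of $F$ are interested in $m$. Given the set of all women interested in $m$, the woman $\nu(m)$ is uniform on it. Hence, for every $w$,
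$$\Pr[\nu(m)=w]\le5\ell^{10}/n,\qquad \Pr[\nu(m)\in F]\ge\ell^{-10}/5 .$$

Fix $m$ and reveal all of his pairs. If $\nu(m)$ exists, follow his orbit for $\lceil n^{1/3}\rceil$ steps. The probability that it stops, repeats a man, or meets fewer than $n^{1/4}$ women of $F$ is $O(n^{-1/3}\ell^{10})$. The expected number of special men for whom this happens is therefore $o(1)$. $\square$

We can now identify the rank-maximal stable matchings.

**Theorem 3.4.** *In a uniformly random complete instance, a.a.s. every rank-maximal stable matching is $M_0$ or $M_z$. In particular, its cost and its sex-equal score are both $(1+o(1))\,n^2/\ln n$.*

*Proof.* Let $M\ne M_0$ be rank-maximal. Let $q$ be the number of women who move and have rank at most $\ell^3$ in $M$.

Suppose that $q=0$, and let $r\le\ell^3$ be the least rank in $M_0$ of a man who moves. No agent who moves has rank at most $r$ in $M$. Hence $p_i(M)\le p_i(M_0)$ for $i\le r$, with strict inequality for $i=r$. This contradicts rank-maximality, so $q\ge1$.

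The partner in $M$ of each of these $q$ women is far or special. We claim that
$$|F(M)|>\min\{q,|F|/2\}.$$
If at least $q/2$ men are far, this follows from Lemma 3.2. Otherwise a special man moves and $q\le2\ell^{17}$, so it follows from Lemma 3.3.

No man gains a first choice, and $p_1(M)\ge p_1(M_0)$. So at least $|F(M)|$ women gain a first choice, and in particular $q\ge|F(M)|$. The claim then gives $|F(M)|>|F|/2$. Thus more than $n\ell^{-5}/4$ women have their first choice in $M$. If also $M\ne M_z$, then by symmetry the same is true of the men. We show that a.a.s. no stable matching has both properties.

The number of women $w$ whose first choice $m$ has $X_{mw}\le\ell^{-6}$ is binomial with mean $n\ell^{-6}$. So a.a.s. the first property forces at least $n\ell^{-5}/8$ men to have $X$-score above $\ell^{-6}$. Likewise, the second forces at least $n\ell^{-5}/8$ women to have $Y$-score above $\ell^{-6}$.

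Except with probability at most $4^n\exp(-n^2\ell^{-22}/64)$, any set of men and set of women of these sizes contain a pair with $X,Y\le\ell^{-6}$. That pair blocks $M$, a contradiction. The final assertion follows from Theorem 2.1(i) and symmetry. $\square$

## 4 The worst-off agents

### 4.1 Strategy

We return to the scores $x$ and $y$. Our aim is to describe the agents with score $\ell+O(1)$ in all matchings of $\mathcal L$ with bounded imbalance. The steps are as follows.

1. Show that imbalance essentially determines whether a matching includes a given large rotation.
2. Construct a chain of stable matchings along which the women's scores evolve almost independently.
3. Show that women with very high scores are moved only by large rotations. Their behaviour on the chain then determines their behaviour off it, and the corresponding result for men follows by symmetry.
4. Show that the worst-off men and the worst-off women are asymptotically independent.

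### 4.2 Large rotations

Put $L=\lceil n^{1/20}\rceil$, and call a rotation *large* if it has at least $L$ pairs. Lemma 4.1 shows that two matchings in $\mathcal L$ cannot differ substantially in both directions.

**Lemma 4.1.** *A.a.s., for all $M,M'\in\mathcal L$, if at least $L$ men prefer $M$ to $M'$, then fewer than $n^{0.96}$ men prefer $M'$ to $M$.*

*Proof.* Let $A$ be the union of the cycles of $M\triangle M'$ whose men prefer $M$, and let $B$ be the union of the other cycles. Suppose that they contain $a\ge L$ and $b\ge n^{0.96}$ men respectively, and put $r=n-a-b$. There are at most $(n!)^2/r!$ choices of $(M,M',A,B)$ with these sizes. Fix one.

Write $x_m$ and $x_m+\xi_m$ for the better and worse scores of man $m$ in the two matchings. Write $y_w$ and $y_w+\eta_w$ similarly for woman $w$. The increments vanish outside $A\cup B$. The remaining variables describe the $n+a+b$ pairs of $M\cup M'$, and have joint density $n^{-(n+a+b)}$.

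For any other pair, stability of both matchings requires $(x_{mw},y_{mw})$ to avoid a union of two rectangles. This union has area
$$x_my_w+\xi_my_w+x_m\eta_w,$$
plus $\xi_m\eta_w$ when one of $m,w$ lies in $A$ and the other lies in $B$. Each area is at most $\theta^2$, and at most $2n$ pairs lie in $M\cup M'$. Put $S=\sum x_m$ and $T=\sum y_w$. The conditional probability that both matchings are stable is then at most
$$\exp\Big(2\theta^2-\frac1n\Big[ST+T\sum_m\xi_m+S\sum_w\eta_w+\sum_{m\in A}\xi_m\sum_{w\in B}\eta_w\Big]\Big).$$

Let $Q=ST/n$, and let $\Gamma$ be the product of independent gamma variables with shapes $a$ and $b$ and unit scale. Integrating the increments over $[0,\infty)$ gives the factor $(n/Q)^{a+b}\psi(Q)$, where $\psi(Q)=\mathbb E\,e^{-\Gamma/Q}$. Integrating the $x_m$ and $y_w$ with $S$ and $T$ fixed gives at most $(ST)^{n-1}/((n-1)!)^2$. So the expected number of pairs $M,M'\in\mathcal L$ with these values of $a$ and $b$ is at most
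$$n\,e^{2\theta^2}\iint_{[0,n\theta]^2}\frac{Q^re^{-Q}}{r!}\cdot\frac{\psi(Q)}Q\,dS\,dT. \tag{3}$$

If $Q>10n$, the integrand is at most $2^re^{-Q/2}\le e^{-n}$.

If $Q\le10n$, its first factor is at most $1$. For the second factor, note that $Q^{-1}e^{-\Gamma/(2Q)}\le\Gamma^{-1}$ and $\mathbb E\,\Gamma^{-2}\le1$. The Cauchy–Schwarz inequality then gives $\psi(Q)/Q\le\psi(Q)^{1/2}$. Considering whether each gamma variable is at least half its mean, we obtain
$$\psi(Q)\le e^{-a/8}+e^{-b/8}+e^{-ab/(40n)}=e^{-\Omega(n^{0.01})}.$$
Hence (3) is $e^{-\Omega(n^{0.01})}$. Summing over $a$ and $b$ completes the proof. $\square$

**Corollary 4.2.** *A.a.s. the following holds for all $M,M_1,M_2\in\mathcal L$ such that a large rotation $\rho$ takes $M_1$ to $M_2$. If $M$ includes $\rho$, then $\tau(M)\ge\tau(M_1)-o(1)$. If $M$ excludes $\rho$, then $\tau(M)\le\tau(M_2)+o(1)$.*

*Proof.* By (2), all ranks in $\mathcal L$ are at most $2\theta\sqrt n$. In the situation of Lemma 4.1, fewer than $n^{0.96}$ men prefer $M'$, and equally few women prefer $M$. Hence $\tau(M)\le\tau(M')+2\ell\theta n^{-0.04}$. Apply this to $(M_1,M)$ in the first case and to $(M,M_2)$ in the second. $\square$

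### 4.3 Constructing a chain of stable matchings

We explore the instance in continuous time. Each man has a *pointer*, initially $0$. Each woman $w$ has a *threshold* $h_w$, which is $\theta$ while she is unmatched and is her score for her current partner afterwards.

One man $m$ is *active* at any time, and his pointer increases at speed $n$. He *hits* $w$, with score $y_{mw}$, when his pointer reaches $x_{mw}$ and $y_{mw}<h_w$.

*Phase 1.* The men enter one at a time. A woman who is hit takes the active man as her partner. Her former partner becomes active or, if she had none, a new man enters. The phase ends when all women are matched.

The resulting matching $M^{\mathrm{in}}$ is stable. It is man-optimal in the instance in which women reject all scores above $\theta$. Hence every woman is at least as well off in any $M\in\mathcal L$ as in $M^{\mathrm{in}}$.

*Phase 2.* We maintain a stable matching and a stack $w_1,\dots,w_k$ of women. Initially the stack contains only the woman of least threshold. The partner of the top woman $w_k$ is active. When he hits a woman $w$, we proceed as follows.

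- If $w$ is not on the stack, push her.
- If $w=w_j$, move the partner of $w_i$ to $w_{i+1}$ for $j\le i<k$, and move the partner of $w_k$ to $w_j$. Update the thresholds and pop $w_{j+1},\dots,w_k$. Also pop $w_j$ if $j>1$ and she prefers her new partner to the partner of $w_{j-1}$.

Thresholds never increase, so $w_{i+1}$ is always the next woman of the partner of $w_i$. The second case therefore eliminates an exposed rotation. Let $M^t$ be the matching at time $t$ of Phase 2. Let $\sigma=\sum_ih_{w_i}$ be the *weight* of the stack, with $\sigma=0$ in Phase 1.

We compare this exploration with an *ideal run*. Each woman independently receives *offers* $(t,y)$ from a unit-intensity Poisson process on $[0,\infty)\times[0,\theta]$. An offer to $w$ is *void* if the active man has hit $w$ before. A non-void offer with $y<h_w$ is a hit with score $y$, and the man's score for $w$ is the current value of his pointer. All other rules are unchanged.

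**Lemma 4.3.** *The exploration and the ideal run can be coupled so that a.a.s. they agree until some pointer reaches $\theta$.*

*Proof.* For a pair that has not been hit, let $a_{mw}$ be the area examined so far for its point, divided by $n$. Given the past, the points of these pairs are independent and uniform outside the examined regions. So the active man hits $w$ at rate $h_w/(1-a_{mw})$, with a score uniform on $[0,h_w]$.

Equivalently, each pair has an independent clock that is uniform on $[0,1]$, and the pair is hit when $a_{mw}$ reaches its clock. Replacing these clocks by standard exponential ones gives the ideal run.

Until a pointer reaches $\theta$ we have $a_{mw}\le\alpha:=\theta^2/n$, so only the clocks truncated at $\alpha$ matter. The squared Hellinger distance between the two truncated laws is at most
$$\int_0^\alpha(1-e^{-z/2})^2\,dz+\big(\sqrt{1-\alpha}-e^{-\alpha/2}\big)^2=O(\alpha^3).$$
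This quantity is subadditive over the $n^2$ pairs, and $n^2\alpha^3\to0$. Hence the total variation distance tends to $0$. $\square$

From now on we use this coupling. Let $\beta_w(t)$ be the least score offered to $w$ by time $t$, or $\theta$ if she has had no offer. Call $w$ *spoilt* once she has received a void offer. We always have $h_w\ge\beta_w(t)$, with equality unless $w$ is spoilt or is on the stack.

**Lemma 4.4.** *A.a.s. Phase 1 ends between times $0.9$ and $0.95$, and the following hold at all times $0<t\le1.05$.*

*(a) Every woman has received fewer than $\ell^2$ offers, and the mean of the $\beta_w(t)$ is within $n^{-1/3}$ of $(1-e^{-\theta t})/t$. If $t\ge\ell^{-1/4}$, then fewer than $n/\ell^3$ women have $\beta_w(t)>\sqrt\ell$.*

*(b) Fewer than $\ell^5$ women are spoilt.*

*(c) $\sigma<n^{3/4}$.*

*(d) Every man has made fewer than $\ell/\sqrt{\ln\ell}$ hits.*

*(e) Every pointer is less than $\theta$.*

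*Proof.* Stop the run at time $1.05$ or at the first failure of (a)–(e), whichever is earlier. We show that each condition causes the stop with probability $o(1)$.

Before the stop, (a) and (d) imply that the total rate of hits lies between $0.95n$ and $\theta n$. Each man is active for a total time of at most $\theta/n$. So the offers to any one woman are void for a total time of at most $\varepsilon:=\ell^2\theta/n$.

(a) The number of offers to a woman is Poisson with mean $O(\ell)$. The $\beta_w(t)$ are independent exponential variables of rate $t$, truncated at $\theta$. The estimate for their mean follows from Hoeffding's inequality on a grid of times with spacing $1/n$, together with monotonicity in $t$. The expected number of women with $\beta_w(\ell^{-1/4})>\sqrt\ell$ is $ne^{-\ell^{1/4}}=o(n/\ell^3)$.

(b) The expected number of void offers is at most $n\theta\varepsilon=O(\ell^4)$.

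(c) Suppose that $\sigma$ reaches $n^{3/4}$. Take the shortest bottom segment of the stack with weight at least $n^{3/4}/2$, and consider the last hit that changed this segment. Just after that hit, the segment was the whole stack. The next $n^{3/4}/(3\theta)$ hits all missed it, because a hit adds at most $\theta$ to $\sigma$.

Each hit lands in such a segment with conditional probability at least $(n^{3/4}/2-\ell\theta)/(n\theta)$. There are at most $n\ell$ hits in all, so the probability of this event is at most $n\ell\exp(-\Omega(\sqrt n/\theta^2))$.

(d) Call a hit *exceptional* if it is on a woman already on the stack, or if it occurs after time $\ell^{-1/4}$ with a score above $\sqrt\ell$. By (a)–(c), exceptional hits occur at rate $O(n/\ell^2)$. Those made by a fixed man $m$ therefore have compensator $o(1)$.

Suppose that $m$ makes a non-exceptional hit on $w$. Apart from the start of Phase 2, he becomes active again only when $w$ receives an offer with a lower score. So his number of hits is at most $3$ plus the number of the following events:

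- his exceptional hits;
- offers to the woman he last hit that arrive before time $\ell^{-1/4}$ or have a score below $\sqrt\ell$.

The term $3$ covers his entry, the start of Phase 2, and one wait spanning time $\ell^{-1/4}$. The listed events have compensator at most $2\ell^{3/4}$. By Theorem 2.2, condition (d) fails for $m$ with probability $\exp(-\Omega(\ell\sqrt{\ln\ell}))=o(1/n)$.

(e) If the pointer of $m$ reaches $\theta$, then the compensator of his hits is at least $0.95\,\theta=1.045\,\ell$, although he has made only $o(\ell)$ hits. By Theorem 2.2, this has probability at most $n^{-1.045+o(1)}$.

Finally, a woman has no offer by time $0.9$ with probability $n^{-0.99}$, independently of the others. So a.a.s. Phase 1 is still running at that time. The probability that the run reaches time $0.95$ with a given woman unmatched is at most $e^{-\theta(0.95-\varepsilon)}=o(1/n)$. $\square$

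By Lemma 4.4, a.a.s. every matching $M^t$ with $t\le1.05$ lies in $\mathcal L$, and the mean score of the women in it is $1/t+O(n^{-1/4})$. Using (2) and Theorem 2.1(iii), we obtain, uniformly in $t$,
$$\tau(M^t)=\frac\ell2\Big(t-\frac1t\Big)+O(\ell n^{-1/8}). \tag{4}$$
In particular, $\tau(M^{1+s/\ell})=s+o(1)$ for bounded $s$.

### 4.4 Women with high scores

Call a woman *high* while her threshold exceeds $0.99\,\ell$. Lemma 4.5 shows that a hit on a high woman takes effect quickly, and through a large rotation.

**Lemma 4.5.** *A.a.s. no woman who is high at the start of Phase 2 is spoilt by time $1.05$. Moreover, a.a.s. the following holds whenever a high woman is hit in Phase 2 before time $1.04$. She is not already on the stack, and within time $n^{-1/5}$ a large rotation moves her from her current partner to the man who hit her.*

*Proof.* We use the stopped run and the quantity $\varepsilon$ from the previous proof. We may assume that the run is still in Phase 1 at time $0.9$. Let $H$ be the set of women who are high at that time.

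For a fixed woman, the non-void offers of score at most $0.99\,\ell$ up to time $0.9$ have compensator at least $0.99\,\ell\,(0.9-\varepsilon)$. Her void offers over the whole run have compensator at most $\theta\varepsilon$. By Theorem 2.2, she lies in $H$ with probability $O(n^{-0.891})$, and she both lies in $H$ and is spoilt with probability $O(n^{-0.891}\theta\varepsilon)$. So a.a.s. $|H|\le n^{1/8}$ and no woman of $H$ is spoilt.

Put $\Lambda=n^{1/4}$. We next bound the time in Phase 2 during which $\sigma<\Lambda$, by considering $V=\min\{\sigma,\Lambda+\theta\}$.

When $\sigma<\Lambda$, the upward drift of $V$ is $\sum h_w^2$, summed over the women off the stack whom the active man has not hit. By the Cauchy–Schwarz inequality, this is at least $(0.95n-\Lambda)^2/n\ge0.9n$. On the other hand, $V$ decreases only when a woman is hit who has weight less than $\Lambda+\theta$ below her on the stack. This happens at rate at most $\Lambda+2\theta$, and each decrease is at most $\Lambda+\theta$. Since $0\le V\le\Lambda+\theta$, the expected time with $\sigma<\Lambda$ is $O(\Lambda^2/n)=O(n^{-1/2})$.

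The set $H$ is hit at rate at most $\theta n^{1/8}$. Hence a.a.s. $\sigma\ge\Lambda$ just before every hit on $H$ in Phase 2. There are at most $n^{1/8}\ell^2$ such hits.

Suppose that one of these hits pushes a high woman into position $p$. Positions $1,\dots,p$ remain unchanged until one of them is hit. Positions $1,\dots,p-L$ are hit at rate at least $\Lambda/2$, and the other $L$ positions at rate at most $L\theta$. So, except with probability at most
$$2L\theta/\Lambda+\exp(-\Lambda n^{-1/5}/2)=O(\ell n^{-1/5}),$$
the first hit on these $p$ positions comes within time $n^{-1/5}$ and lands at position at most $p-L$. That hit eliminates a large rotation, gives her the man who hit her, and pops her.

By a union bound, a.a.s. this happens after every such push. The bottom woman $w_1$ is not high, so a high woman is never hit while she is on the stack. $\square$

Fix constants $K>1$ and $J>0$, and let $\mathcal L_K=\{M\in\mathcal L:|\tau(M)|\le K\}$.

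**Definition 4.6.** An agent $a$ is *extreme* if the score of $a$ exceeds $\ell-J$ in some matching of $\mathcal L_K$. The *level* $u_a$ is the largest score of $a$ in $\mathcal L_K$, minus $\ell$. Among the matchings of $\mathcal L_K$ in which the score of $a$ exceeds $\ell-J$, let $s_a$ be the largest imbalance if $a$ is a woman, and the smallest if $a$ is a man. Let $\Pi_W$ and $\Pi_U$ be the sets of points $(s_a,u_a)$ of the extreme women and the extreme men respectively.

Let $P_W$ and $P_U$ be independent Poisson processes on $\mathbb R^2$ with intensities
$$e^{-s-u}\,ds\,du\qquad\text{and}\qquad e^{s-u}\,ds\,du$$
respectively. Form $P_W^{K,J}$ by keeping the points of $P_W$ with $s>-K$ and $u>-J$, and replacing $s$ by $\min\{s,K\}$. Form $P_U^{K,J}$ by keeping the points of $P_U$ with $s<K$ and $u>-J$, and replacing $s$ by $\max\{s,-K\}$. Both sets are finite. Convergence of finite point sets will mean convergence of the number of points and of their positions.

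**Proposition 4.7.** *We have $\Pi_W\Rightarrow P_W^{K,J}$. Moreover, there is $\delta=\delta(n)\to0$ such that a.a.s. every extreme woman $w$ satisfies the following.*

*(i) In each $M\in\mathcal L_K$, her score is either $\ell+u_w$ or at most $\ell-J$.*

*(ii) In each $M\in\mathcal L$ with $\tau(M)<s_w-\delta$, her score is at least $\ell+u_w$.*

*Similarly $\Pi_U\Rightarrow P_U^{K,J}$, and every extreme man $m$ satisfies (i), and satisfies (ii) with the condition $\tau(M)>s_m+\delta$.*

*Proof.* Put $t_0=1-(K+1)/\ell$. We first claim that every $M\in\mathcal L_K$ gives each woman $w$ a score of at most
$$z_w=\max\{\beta_w(t_0),\ \ell-J\}.$$
This is immediate if her score in $M^{\mathrm{in}}$ is at most $z_w$. Otherwise she is high at the start of Phase 2, and so she is not spoilt. Her first offer of score at most $z_w$ is then a hit on a high woman in Phase 2, and it occurs by time $t_0$. By Lemma 4.5 and (4), it takes effect through a large rotation at imbalance at most $-K-1+o(1)$. By Corollary 4.2, $M$ includes this rotation, which proves the claim.

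So only women with $\beta_w(t_0)>\ell-J$ can be extreme. For such a woman, put $\tilde u_w=\beta_w(t_0)-\ell$, and let $1+\tilde s_w/\ell$ be the time of her first subsequent offer with a lower score. These variables depend only on her own offers. For fixed $u>-J$ and $s\ge-K-1$,
$$\Pr[\tilde u_w\in du,\ \tilde s_w>s]=t_0\,e^{-(\ell+u)(1+s/\ell)}\,du=\frac{1+o(1)}n\,e^{-s-u}\,du .$$
Also $n\Pr[\beta_w(t_0)>\ell-J]\to e^{K+1+J}$. By independence, the points $(\tilde s_w,\tilde u_w)$ converge to the restriction of $P_W$ to $s>-K-1$, $u>-J$. The score of the subsequent offer is uniform on $[0,\ell+\tilde u_w]$, so a.a.s. it is below $\ell-J$ for all these women.

By Lemma 4.5 and (4), each such woman is moved from score $\ell+\tilde u_w$ to a score below $\ell-J$ by a large rotation $\rho_w$, at imbalance $\tilde s_w+o(1)$. A matching that includes $\rho_w$ gives her a score below $\ell-J$. A matching that excludes $\rho_w$ gives her a score of at least $\ell+\tilde u_w$, with equality in $\mathcal L_K$ by the claim.

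By Corollary 4.2, a matching $M\in\mathcal L$ excludes $\rho_w$ if $\tau(M)<\tilde s_w-o(1)$, and includes it if $\tau(M)>\tilde s_w+o(1)$. By (4), the imbalances in $\mathcal L_K$ come within $o(1)$ of every point of $[-K,K]$. So a.a.s. the extreme women are exactly those with $\tilde s_w>-K$, and they have $u_w=\tilde u_w$ and $s_w=\min\{\tilde s_w,K\}+o(1)$.

This proves the statements about women. Exchanging the sexes preserves the law of the instance and the definition of $\mathcal L$, and changes the sign of $\tau$. The statements about men follow. $\square$

### 4.5 Independence of the two sexes

Proposition 4.7 gives the two marginal limits. To find the joint limit, we use the fact that the men's scores are independent once the sequence of hits is known. Their points then form approximately a Poisson process with a random intensity. Since the marginal limit is itself Poisson, this intensity must be deterministic in the limit.

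**Theorem 4.8.** *For fixed $K$ and $J$, we have $(\Pi_U,\Pi_W)\Rightarrow(P_U^{K,J},P_W^{K,J})$, where the two limits are independent.*

*Proof.* Let $\mathcal G$ record the sequence of women hit in the unstopped ideal run and the scores of these hits, but not their times. It determines the active men, the thresholds and the sequence of matchings. Given $\mathcal G$, the waiting times between hits are independent exponential variables with known rates. A man's pointer is $n$ times the sum of the waiting times during which he is active. Hence the score sequences of different men are independent given $\mathcal G$.

For a matching in this sequence, let $\bar y$ be the mean score of the women, and put $\tau'=\ell(1/\bar y-\bar y)/2$. This quantity is determined by $\mathcal G$ and increases along the sequence. Up to time $1.05$, a.a.s. it differs from $\tau$ by $O(\ell n^{-1/8})$.

Let $\mathcal C$ consist of the matchings in the sequence with $|\tau'|\le K-1/\ell$. A.a.s. $\mathcal C\subseteq\mathcal L_K$. Define $\Pi'_U$ and $\Pi'_W$ as in Definition 4.6, with $\mathcal C$ and $\tau'$ in place of $\mathcal L_K$ and $\tau$. By Proposition 4.7 and (4), a.a.s. they have the same agents and levels as $\Pi_U$ and $\Pi_W$, and their first coordinates differ by $o(1)$. It therefore suffices to consider $\Pi'_U$ and $\Pi'_W$.

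The set $\Pi'_W$ is determined by $\mathcal G$. Given $\mathcal G$, each man contributes at most one point to $\Pi'_U$, independently of the others.

Consider the event that, up to the last matching of $\mathcal C$, all hit rates are at least $0.95n$ and each man makes at most $\ell/\sqrt{\ln\ell}$ hits. This event is determined by $\mathcal G$, and it holds a.a.s. by Lemma 4.4. On it, each man's score in that last matching has conditional mean $O(\ell/\sqrt{\ln\ell})$. By Markov's inequality, his conditional probability of contributing a point is $O(1/\sqrt{\ln\ell})$.

For a continuous function $\varphi:\mathbb R^2\to[0,1]$, put
$$R(\varphi)=\mathbb E\Big[\prod_{\pi\in\Pi'_U}(1-\varphi(\pi))\ \Big|\ \mathcal G\Big]=\prod_m(1-q_m).$$
Here $q_m$ is the conditional mean of $\varphi$ at the point of $m$, with the value $0$ if he has no point. Suppose that $\varphi\le1/2$. Then $R(2\varphi)=\prod_m(1-2q_m)$, and so
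$$0\le R(\varphi)^2-R(2\varphi)\le\sum_mq_m^2\prod_{m'\ne m}(1-q_{m'})^2\le\max_mq_m .$$
The right-hand side tends to $0$ in probability.

Let $\mu$ be the intensity measure of $P_U^{K,J}$. Proposition 4.7 gives $\mathbb ER(\varphi)\to e^{-\mu(\varphi)}$ and $\mathbb ER(2\varphi)\to e^{-2\mu(\varphi)}$. Hence the variance of $R(\varphi)$ tends to $0$. For every bounded continuous functional $\Psi$, it follows that
$$\mathbb E\Big[\Psi(\Pi'_W)\prod_{\pi\in\Pi'_U}(1-\varphi(\pi))\Big]\longrightarrow e^{-\mu(\varphi)}\,\mathbb E\,\Psi(P_W^{K,J}).$$
The pair $(\Pi'_U,\Pi'_W)$ is tight. In any subsequential limit, this factorisation extends to all $\varphi\le1$, because both sides are analytic in $\lambda$ when $\varphi$ is replaced by $\lambda\varphi$. Generating functionals determine the law of a point process, so the two components of the limit are independent. $\square$

## 5 Generous stable matchings

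### 5.1 The limiting choice

An extreme man keeps a low score only when the imbalance lies to the left of his point, and an extreme woman only when it lies to the right of hers. The generous criterion attends to these agents in decreasing order of level. This leads to the following process.

Start with the interval $(-K,K)$. Take the points $(s,u)$ of $P_U\cup P_W$ with $|s|<K$ in decreasing order of $u$. Ignore a point if $s$ lies outside the current interval. Otherwise, replace the right endpoint by $s$ if the point belongs to $P_U$, and the left endpoint by $s$ if it belongs to $P_W$. The first coordinates are almost surely dense, so the intervals shrink to a point $Z_K$.

**Lemma 5.1.** *As $K\to\infty$ we have $Z_K\Rightarrow Z$, where $Z$ has density (1).*

*Proof.* Use the coordinate $v=2\sinh s$, and put $v_K=2\sinh K$. The successive points are independent and uniform on $(-v_K,v_K)$. A point at $v$ belongs to $P_U$ with probability
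$$f(v)=\frac{e^s}{e^s+e^{-s}}=\frac12\Big(1+\frac v{\sqrt{v^2+4}}\Big).$$

Fix $z\in\mathbb C$ with $\operatorname{Im}z>0$, and define
$$C(a,b)=\frac1{z-a}\exp\int_a^b\frac{1-f(v)}{z-v}\,dv .$$
Differentiation gives
$$\partial_b\big[(z-b)C\big]=-f(b)\,C,\qquad \partial_a\big[(z-a)C\big]=-(1-f(a))\,C .$$
Integrating these identities, we obtain
$$\int_a^b\big[f(v)C(a,v)+(1-f(v))C(v,b)\big]\,dv=(b-a)\,C(a,b).$$
So $C$, evaluated at the successive intervals, is a bounded martingale. Its limit is $1/(z-2\sinh Z_K)$, and hence
$$\mathbb E\frac1{z-2\sinh Z_K}=C(-v_K,v_K)=\frac1z\exp\int_{-v_K}^{v_K}\frac{\mathbf 1_{v>0}-f(v)}{z-v}\,dv .$$

Let $K\to\infty$ and integrate by parts. The right-hand side tends to
$$C_\infty(z)=\exp\Big(-\int_{\mathbb R}\log(z-v')\,df(v')\Big).$$
Since $iy\,C_\infty(iy)\to1$ as $y\to\infty$, the variables $2\sinh Z_K$ converge in distribution to the probability law with Cauchy transform $C_\infty$. This transform extends continuously to the real line. By Stieltjes inversion, the law has density
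$$\frac1\pi\sin(\pi f(v))\,e^{-I(v)},\qquad\text{where } I(v)=\int\ln|v-v'|\,df(v').$$

It remains to evaluate $I$. Write $v=r-1/r$ with $r=e^s$, and similarly $v'=r'-1/r'$. Then $v-v'=(r-r')(r+1/r')/r$. Under $df$, the variables $r'$ and $1/r'$ have the same law, and $r'^2$ has density $(1+q)^{-2}$ on $q>0$. Therefore
$$I(v)=\int_0^\infty\frac{\ln|r^2-q|}{(1+q)^2}\,dq-\ln r=\frac{r^2\ln r^2}{1+r^2}-\ln r=s\tanh s .$$
The integral is evaluated by parts, using the antiderivative $(q-r^2)/((1+r^2)(1+q))$ of $(1+q)^{-2}$. Finally, $\sin(\pi f(v))=\cos(\frac\pi2\tanh s)$ and $dv=2\cosh s\,ds$, which gives (1). $\square$

### 5.2 Limit laws

We now combine Theorem 4.8 with Lemma 5.1.

**Theorem 5.2.** *Let $M$ be any generous stable matching of a uniformly random complete instance with $n$ men and $n$ women, and let $c_{\min}$ be the least cost of a stable matching. As $n\to\infty$:*

*(i) $d(M)/\sqrt n-\ln n\Rightarrow(G_1+G_2)/2$, where $G_1$ and $G_2$ are independent standard Gumbel variables;*

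*(ii) $\tau(M)\Rightarrow Z$, where $Z$ has density (1);*

*(iii) $(c(M)-c_{\min})\,n^{-3/2}\ln^2n\Rightarrow Z^2$, jointly with (ii).*

*Proof.* Fix $K$ and $J$. By Theorem 4.8 and Skorokhod's representation theorem, we may suppose that $(\Pi_U,\Pi_W)$ converges almost surely to $(P_U^{K,J},P_W^{K,J})$. For large $n$ we identify the extreme agents with the limit points. Almost surely these points have distinct levels, and those inside $(-K,K)$ have distinct first coordinates.

The first coordinates divide $(-K,K)$ into finitely many open *cells*. The *burden* of a cell consists of the men's points to its left and the women's points to its right. A matching *realises* the cell if the agents of the burden have scores $\ell+u_a$ and all other agents have scores at most $\ell-J$. By Proposition 4.7, a.a.s. both of the following hold.

- Every cell is realised. By (4), we may take a matching $M^t$ whose imbalance is near the midpoint of the cell.
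- Every $M'\in\mathcal L$ with $|\tau(M')|\le K-1$ realises a cell within distance $o(1)$ of $\tau(M')$. Indeed, at most one extreme agent has $s_a$ within $\delta$ of $\tau(M')$, and Proposition 4.7(i) covers that agent.

Let $\mathcal E_K$ be the event that all of the following hold:

- the cell containing $0$ has no level above $K/2$ in its burden;
- some woman's point has $s>-K+1$ and $u>K/2$;
- some man's point has $s<K-1$ and $u>K/2$.

Its probability is at least $1-2e^{-K/2}-2\exp(-e^{K/2-1})$, which tends to $1$ as $K\to\infty$.

We work on $\mathcal E_K$, discarding events of probability $o(1)$. All scores in $M^1$ are below $\ell+K/2$. Since $d(M)\le d(M^1)$, equation (2) gives $M\in\mathcal L$. Proposition 4.7(ii) then gives $|\tau(M)|\le K-1$, because any other matching in $\mathcal L$ has larger degree than $M^1$. So $M$ realises a cell.

By (2), the ranks of the extreme agents at their levels are ordered as those levels are, and they exceed every rank with score at most $\ell-J$. Of two matchings realising different cells, the less generous is therefore the one whose burden contains the highest point on which the burdens differ. Hence $M$ realises the unique cell whose burden is lexicographically least. This cell is the interval produced by the process of Section 5.1 once all points of level above $-J$ have been taken.

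Thus $\tau(M)$ is within $o(1)$ of that interval. Letting $J\to\infty$ and then $K\to\infty$, and applying Lemma 5.1, proves (ii).

For (i), fix $u>-J$. In the limit, $d(M)/\sqrt n-\ell\le u$ exactly when some cell has no level above $u$ in its burden. Let $s_U$ be the least first coordinate of a point of $P_U$ above level $u$, and let $s_W$ be the greatest for $P_W$. As $K\to\infty$, the probability that such a cell exists tends to $\Pr[s_W<s_U]$. The variables $E_1=e^{s_U-u}$ and $E_2=e^{-s_W-u}$ are independent standard exponentials, so
$$\Pr[s_W<s_U]=\Pr[E_1E_2>e^{-2u}]=\Pr\Big[\frac{-\ln E_1-\ln E_2}2<u\Big].$$
Each $-\ln E_i$ is a standard Gumbel variable, which proves (i).

For (iii), the identity $c^2=(c_U-c_W)^2+4c_Uc_W$ and Theorem 2.1(iii) show that every stable matching $M'$ has
$$c(M')=2n^{3/2}\sqrt{1+\tau(M')^2/\ell^2+O(n^{-1/8})}.$$
Together with (4) at $t=1$, this gives $c_{\min}=2n^{3/2}(1+O(n^{-1/8}))$. Hence
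$$c(M)-c_{\min}=\frac{n^{3/2}}{\ell^2}\big(\tau(M)^2+o(1)\big)$$
in probability, and (iii) follows from (ii). $\square$

## 6 Comparison with experiments

Numerical integration of (1) gives $\mathbb E|Z|\approx0.564$ and $\mathbb EZ^2\approx0.569$. A standard Gumbel variable has mean approximately $0.577$. Table 1 substitutes these values into Theorem 5.2 and compares the results with the sample means reported in the appendix of [3]. The comparison is only illustrative, since we have proved neither convergence of expectations nor a rate of convergence.

| $n$ | Degree: limit law | Degree: observed | Sex-equal score: limit law | Sex-equal score: observed | Excess cost: limit law | Excess cost: observed |
|---:|---:|---:|---:|---:|---:|---:|
| 100 | 51.8 | 47.8 | 245 | 219.4 | 27 | 27.6 |
| 500 | 151.9 | 147.7 | 2030 | 2056.5 | 165 | 221.0 |
| 1000 | 236.7 | 230.6 | 5170 | 5163.1 | 377 | 488.9 |

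*Table 1: Generous stable matchings: values given by the limit laws, and means observed in [3].*

At $n=500$ and $n=1000$, the degree and the sex-equal score agree with the observations to within $3\%$. The limit law underestimates the excess cost at these sizes by about a quarter.

## 7 Conclusions and future work

We have determined what the two profile-based criteria select in large, uniformly random complete instances. Rank-maximality a.a.s. selects a Gale–Shapley matching. Generosity selects a matching whose cost is within a factor $1+O(1/\ln^2n)$ of optimal in probability, and whose imbalance is governed by the worst-off agents. Its sex-equal score has order $n^{3/2}/\ln n$. This is still polynomially larger than the optimum, which is a.a.s. $O(n^{11/8})$ by (4).

The data of [3] suggest that the optimal sex-equal score has order $n$. Proving this would require control of the lattice at the scale of single rotations. It would also be interesting to find the corresponding laws for incomplete or correlated preference lists, and for solvable random instances of the Stable Roommates problem.
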